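\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Momentum Can Break the Curse of Dimensionality\\ in Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a shallow network in the mean-field scaling can need time of order $\epsilon^{-\frac{d-2r}{4r}}$ to learn a $C^r$ function on $[0,1]^d$ with risk $\epsilon$. We prove that the heavy-ball iteration needs only $d+6$ steps, for every $\epsilon$. Its step sizes and momenta are explicit scalars that are shared by all parameters and do not depend on the target. The result covers ReLU, GELU, Swish, sigmoid and tanh networks, trained on the population or the empirical risk. For ReLU networks, a multistep method handles unknown bounded densities and all smooth convex losses with $O((d+r)/\sqrt\epsilon)$ gradients and nearly optimal width. The schedules use step sizes of both signs and add energy to the dynamics. We show that adding energy is necessary: dissipative momentum needs time $\epsilon^{-\frac d{8r}+O(1)}$, and this exponent is attained. We also show that on the linearized network, every fixed schedule with the guarantee of the multistep method needs order $\epsilon^{-\frac d{6r}}$ steps.
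\end{abstract}

\section{Introduction}
A function of $d$ variables with $r$ bounded derivatives is expensive to learn when $d$ is large compared with $r$. To reach mean squared error $\epsilon$, a model whose parameters depend continuously on the function needs order $\epsilon^{-d/(2r)}$ parameters~\cite{DHM}, and an estimator needs order $\epsilon^{-1-d/(2r)}$ noisy samples~\cite{Stone}. These are the curses of dimensionality in approximation and in generalization. They make a single pass of a network over its data costly, but they do not say how many passes training takes.

Evidence for a third curse, in optimization, was given by Wojtowytsch and E~\cite{WE} for Lipschitz targets and by Na and Yang~\cite{NY} for smooth ones. For $r<d/2$ and any Lipschitz activation, there is a $C^r$ target on which the risk of mean-field gradient flow is not $O(t^{-\gamma})$ for any $\gamma>\frac{4r}{d-2r}$, whatever the width and the sample size. Na and Yang close their paper by asking whether the curse persists under heavy-ball or Nesterov dynamics, and whether some acceleration method can circumvent it.

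There are two reasons to expect that none can. The parameters have to travel a distance that is exponential in $d$. In addition, the problem is so badly conditioned that the long steps needed for the high frequencies of the target destroy the low ones. On a linear model, momentum replaces the condition number by its square root, which is still exponential. Our main result is that on the network itself, momentum overcomes both obstacles.

\begin{theorem}\label{informal}
Let $\sigma$ be the ReLU, leaky ReLU, GELU, Swish, softplus, sigmoid or tanh activation. For every $\epsilon\in(0,1)$ there are $T\le d+6$ and real numbers $\beta_t,\eta_t$, depending only on $\sigma,d,\epsilon$, such that the iteration
\begin{equation}\label{HB}
\Theta_{t+1}=\Theta_t+\beta_t(\Theta_t-\Theta_{t-1})-\eta_t\nabla\Risk(\Theta_t),\qquad 0\le t<T,
\end{equation}
started from the random initialization~\eqref{init}, satisfies
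\[
\E\,\|f_{\Theta_T}-\phi\|^2_{L^2([0,1]^d)}\le\epsilon\qquad\text{whenever }\|\phi\|_{C^1}\le1 .
\]
Here $\Risk$ is the population or the empirical risk for uniformly distributed inputs, and the width and the sample size are at least $C_{\sigma,d}\,\epsilon^{-(d+4)}$.
\end{theorem}

The initialization does not depend on $\epsilon$ or $\phi$, and both layers are trained. The hidden weights coast along a line, with step sizes so small that the output stays near zero. Each gradient then correlates the target with a different dilate of the activation. The velocity adds up these correlations, and step sizes of alternating sign turn the sum into a finite difference of order about $d$. This is the filter that inverts the ridgelet transform. One long step along the velocity writes the filtered transform into the output weights.

The paper contains the following results.
\begin{itemize}
\item Theorem~\ref{main} is the quantitative form of Theorem~\ref{informal}. It also covers $\mathrm{ReLU}^k$. For $C^r$ targets that vanish at the boundary it gives the minimax statistical rate after $O(d+r)$ steps (Corollary~\ref{minimax}).
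\item Theorem~\ref{convex} treats unknown bounded densities and all smooth convex losses, including cross-entropy. A multistep momentum method reaches risk $\epsilon$ with $O((d+r)/\sqrt\epsilon)$ gradients, with an absolute constant.
\item Theorem~\ref{dissipative} settles the case of momentum with friction. The curse persists, and the optimal decay exponent is $8r/d$ to leading order in $d$.
\item Theorem~\ref{linear} shows that on the linearized network the guarantee of Theorem~\ref{convex} takes exponentially many steps. So the speedup is not explained by long steps alone.
\end{itemize}

These results count iterations. The width and the sample size remain exponential in $d$, as the bounds quoted above lead one to expect. The schedules depend on the accuracy and are far from those used in practice. What the theorems show is that first-order training need not add an exponential factor to the cost of evaluating the network on its data. To our knowledge this was not known for the heavy-ball method with any schedule.

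\section{Related Works}
\subsection{Mean-field training and momentum}
For noiseless mean-field gradient flow, the general results are conditional on convergence~\cite{CB,PPP}, and polynomial rates for targets with a density of neurons are known locally~\cite{CCCF}. Second-order dynamics for shallow networks were studied in~\cite{KCH}. Recent work develops Nesterov acceleration on spaces of measures~\cite{TLG} and proves a square-root gain for displacement-convex energies~\cite{Mon}.

For wide ReLU networks in the kernel regime, the heavy-ball method converges at a rate governed by the square root of the condition number~\cite{WLA}. For quadratic problems with power-law spectra, a suitable schedule doubles the convergence exponent~\cite{VY}. Lower bounds of this type rest on extremal properties of polynomials~\cite{NemYud,AS}, and Theorem~\ref{linear} follows that method. Long steps~\cite{AP} and negative steps~\cite{SA} have been used in convex and convex-concave optimization. Gradient descent can also emulate other algorithms when the architecture and the initialization are built for the purpose~\cite{AbS}. Theorem~\ref{informal} uses the ordinary architecture and independent uniform weights.

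\subsection{Ridgelet transforms and preconditioning}
The reconstruction of a function from its correlations with a dual activation is due to Murata~\cite{Mur} and Cand\`es~\cite{Can}. It was extended to unbounded activations in~\cite{SM}, and Lemma~\ref{ridge} is a form of it. The poor conditioning of ReLU features is analyzed in~\cite{ZZZZ}, and replacing ReLU by a spline is known to reduce spectral bias~\cite{HSTX}. Our dual activation is obtained by Richardson extrapolation. The new step is that momentum with scalar coefficients can apply such a filter, with no change to the activation, the loss or the gradient.

\section{Setup}
We use the following notation.
\begin{itemize}
\item $Q=[0,1]^d$ and $\tilde x=(x,1)$. Targets on $Q$ are extended by zero, and $\|\cdot\|_2$ is the norm of $L^2(\R^d)$. The integer $r$ is positive, and $\|\phi\|_{C^r}$ is the largest supremum on $Q$ of a derivative of order at most $r$.
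\item $\hat\chi(\zeta)=\int\chi(z)e^{-i\zeta z}dz$. The operator $\Pi_\lambda$ is the Fourier projection of $L^2(\R^d)$ onto the frequencies in $[-\lambda,\lambda]^d$, and $[g]_s=\sup_{\lambda>0}\lambda^s\|g-\Pi_\lambda g\|_2$.
\item $\xi=(w,u)$ is uniform on $[-1,1]^d\times[-d-1,d+1]$, and $\xi_i=(w_i,u_i)$ are independent copies.
\item Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\sigma,d,r,s$ and the offset $b_0$ chosen below, unless stated otherwise.
\end{itemize}

A configuration $\Theta=(a_i,v_i)_{i\le m}$ with $a_i\in\R$ and $v_i\in\R^{d+1}$ has output and norm
\[
f_\Theta(x)=\frac1m\sum_{i=1}^ma_i\,\sigma(v_i\cdot\tilde x),\qquad\|\Theta\|^2=\frac1m\sum_{i=1}^m\big(a_i^2+|v_i|^2\big).
\]
Let $X$ be uniform on $Q$, and let the label satisfy $|Y|\le2$ and $\E[Y\mid X]=\phi(X)$. Let $\mathbb P$ be the law of $(X,Y)$, or the empirical measure of $n$ independent copies that are independent of the $\xi_i$. In the first case we put $n=\infty$. The training risk and the population risk are
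\[
\Risk(\Theta)=\frac12\int(f_\Theta(x)-y)^2\,d\mathbb P,\qquad\Risk_p(\Theta)=\frac12\|f_\Theta-\phi\|^2_{L^2(Q)} .
\]
As usual in the mean-field scaling, gradients are taken for the norm $\|\Theta\|$:
\begin{equation}\label{grad}
\nabla_{a_i}\Risk=\int(f_\Theta(x)-y)\,\sigma(v_i\cdot\tilde x)\,d\mathbb P,\qquad
\nabla_{v_i}\Risk=a_i\int(f_\Theta(x)-y)\,\sigma'(v_i\cdot\tilde x)\,\tilde x\,d\mathbb P .
\end{equation}
At a kink, $\sigma'$ may take any value bounded by the local Lipschitz constant.

\begin{definition}
A locally Lipschitz activation $\sigma$ has \emph{order} $k\in\{0,1,2,\dots\}$ if its distributional derivative $\mu=\sigma^{(k+1)}$ is a signed measure with $\mu(\R)\ne0$ and $\int e^{c|\tau|}\,|\mu|(d\tau)<\infty$ for some $c>0$. For $k=0$ we also require $\sigma$ to be globally Lipschitz.
\end{definition}

Sigmoid and tanh have order $0$. The other activations in Theorem~\ref{informal} have order $1$, and $\mathrm{ReLU}^k$ has order $k$. With $z_+^0=\mathbf 1_{z>0}$, an activation of order $k$ can be written as
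\begin{equation}\label{rep}
\sigma(z)=P_\sigma(z)+\frac1{k!}\int(z-\tau)_+^k\,\mu(d\tau),\qquad\deg P_\sigma\le k ,
\end{equation}
and $|\sigma(z)|+|\sigma'(z)|\le C(1+|z|)^k$. Put
\[
p=d+k+1,\qquad q=d+2k+1,
\]
and fix $b_0$ with $\int|b_0-\tau|^q\,\mu(d\tau)\ne0$. Every large $b_0$ qualifies, because $\mu(\R)\neq0$. For ReLU, sigmoid and tanh one can take $b_0=1$. The two starting points of~\eqref{HB} are
\begin{equation}\label{init}
\Theta_0=\big(0,(w_i,b_0+u_i)\big)_{i\le m},\qquad\Theta_{-1}=\E\,\Theta_0=\big(0,(0,b_0)\big)_{i\le m}.
\end{equation}

The next definition, whose name follows~\cite{AS}, includes the heavy-ball and Nesterov methods with arbitrary schedules.

\begin{definition}
Fix finitely many starting configurations $\Theta^{(j)}$ with zero output weights. An \emph{oblivious method} with $T$ gradient evaluations is a recursion
\[
\Theta_t=\sum_j\alpha_{t,j}\Theta^{(j)}-\sum_{t'<t}\eta_{t,t'}\nabla\Risk(\Theta_{t'}),\qquad0\le t\le T,
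\]
whose real coefficients are chosen before the risk is known.
\end{definition}

\section{Main Theorems}
The first theorem bounds the error of the heavy-ball iteration in terms of a resolution parameter $h$. The number of steps does not depend on $h$.

\begin{theorem}\label{main}
Let $\sigma$ have order $k$ and let $s>0$. There is $T\le d+2k+4+\lfloor s/2\rfloor$ with the following property. For every $0<h\le c$ there is a schedule $(\beta_t,\eta_t)_{t<T}$, independent of $\phi$, $m$ and $n$, such that~\eqref{HB} with~\eqref{init} satisfies
\[
\E\,\Risk_p(\Theta_T)\le C\Big((1+[\phi]_s^2)\,h^{2s}+\frac1{mh^q}+\frac1{nh^d}\Big)\qquad\text{for all }m\ge h^{-q}.
\]
\end{theorem}

If $\|\phi\|_{C^1}\le1$, the zero extension satisfies $\|\phi(\cdot+z)-\phi\|_2^2\le C|z|$. Averaging over $z$ along each axis and using Plancherel's theorem gives $[\phi]_{1/2}\le C$. Theorem~\ref{informal} is therefore the case $s=1/2$ and $h=c\epsilon$. If the zero extension is itself $C^r$, we can take $s=r$ and $h=cn^{-1/(d+2r)}$.

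\begin{corollary}\label{minimax}
Suppose that $\|\phi\|_{C^r}\le1$ and that the zero extension of $\phi$ lies in $C^r(\R^d)$. If $m\ge Cn^{1+\frac{2k+1}{d+2r}}$, then at most $d+2k+4+\lfloor r/2\rfloor$ heavy-ball steps on the empirical risk give the minimax rate
\[
\E\,\Risk_p(\Theta_T)\le Cn^{-\frac{2r}{d+2r}}.
\]
\end{corollary}

\begin{remark}\label{variants}
The schedule has two very large momenta and step sizes of alternating sign. Either feature can be traded away. With twice as many steps one can have all $\eta_t\ge0$, with momenta of both signs. Alternatively, if $1/h$ is a power of $2$ and $2s$ is an integer, one can have $\beta_t\in\{1,2\}$ and $|\eta_t|\le1$ with $(5p+2s)\log_2(1/h)$ steps. Exact gradients are not needed: for fixed $k$, the proof tolerates errors of size $ch^{O(d+s)}$.
\end{remark}

Theorem~\ref{main} uses the squared loss and the uniform distribution. To remove both restrictions, call a measurable function $\ell:Q\times\R\to[0,\infty)$ \emph{admissible for $\phi$} if each $\ell(x,\cdot)$ is convex, has a $1$-Lipschitz derivative, and vanishes at $\phi(x)$. Put
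\[
\Risk_\ell(\Theta)=\int_Q\ell(x,f_\Theta(x))\,dx .
\]
If the input density is at most $\Lambda$, then the excess squared risk and the excess cross-entropy risk have this form after division by $\Lambda$. The function $\phi$ is the regression function in the first case and the log-odds in the second.

\begin{theorem}\label{convex}
Let $\sigma$ be the ReLU and let $0<\epsilon\le1$. There are a width $m\le C\epsilon^{-1-\frac{d+1}{2r}}$, three random starting configurations, and an oblivious method with
\[
T\le(d+r+5)\,\big\lceil23/\sqrt\epsilon\,\big\rceil
\]
such that the following holds whenever $\|\phi\|_{C^r}\le1$. With probability at least $0.9$, for every $\ell$ admissible for $\phi$, the method applied to $\Risk_\ell$ gives $\Risk_\ell(\Theta_T)\le\epsilon$.
\end{theorem}

In this theorem the neurons start in groups that share their random weights. The exponent of the width exceeds $d/(2r)$ by at most $3/2$.

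We turn to momentum with friction. Call a locally Lipschitz path \emph{$E$-dissipative} if $\|\Theta_0\|\le E$ and $\frac12\|\dot\Theta_t\|^2+\Risk(\Theta_t)\le E$ for almost every $t$. This is the energy inequality for
\[
\ddot\Theta_t+\gamma(t)\dot\Theta_t+\nabla\Risk(\Theta_t)=0,\qquad\gamma(t)\ge0 .
\]
It covers constant friction, Nesterov's friction $3/t$~\cite{SBC}, layerwise friction, and restarts.

\begin{theorem}\label{dissipative}
\textup{(a)} Let $\sigma$ be Lipschitz and let $r<d/2$. There is $\phi$ with $\|\phi\|_{C^r}\le1$ such that, for every $E$ and every $\gamma>\frac{8r}{d-2r}$,
\[
\limsup_{t\to\infty}\big[t^\gamma\inf\Risk_p(\Theta_t)\big]=\infty,
\]
where the infimum runs over all widths and all $E$-dissipative paths.

\textup{(b)} Let $\sigma$ be the ReLU, let $\Risk=\Risk_p$, and let $t\ge1$. Let the hidden layer coast for time $t/2$ with the output layer held at zero. Then stop the hidden layer and let the output layer follow Nesterov's equation. For a suitable width and initial state, independent of $\phi$, this path is $C$-dissipative and
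\[
\E\,\Risk_p(\Theta_t)\le Ct^{-\frac{8r}{d+3+2r}}\qquad\text{whenever }\|\phi\|_{C^r}\le1 .
\]
\end{theorem}

Finally, the linearization of a network at a configuration with zero output weights is a model $\frac1m\sum_ia_i\sigma_i(x)$ with frozen features. Its kernel is $K(x,x')=\frac1m\sum_i\sigma_i(x)\sigma_i(x')$.

\begin{theorem}\label{linear}
Let $\sigma_1,\dots,\sigma_m$ be random nonnegative continuous functions on $Q$ such that $\sup_xK(x,x)\le\Gamma\iint_{Q\times Q}K$ with probability at least $0.9$. If an oblivious method on the frozen model has the guarantee of Theorem~\ref{convex} for some $\epsilon\le c$, then
\[
T\ge c\,\Gamma^{-1/2}\epsilon^{-\frac d{6r}}.
\]
\end{theorem}

For the ReLU features used in Theorems~\ref{main} and~\ref{convex}, one can take $\Gamma=C$ once the width is at least $C$. Up to a common scale, they are bounded by $C$, and a fixed fraction of them exceeds $1/4$ on all of $Q$.

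\section{Key Lemmas}
\subsection{The heavy-ball iteration along a line}
A heavy-ball schedule can be described by the points it visits on a line and the weights it gives to the gradients there.

\begin{lemma}\label{line}
Let $B_{-1}=0$, $B_0=1$ and $B_{t+1}\ne B_t$, and let $\gamma_t\in\R$. Put
\[
\beta_t=\frac{B_{t+1}-B_t}{B_t-B_{t-1}},\qquad\eta_t=(B_{t+1}-B_t)\gamma_t .
\]
Then the iterates of~\eqref{HB} satisfy
\begin{equation}\label{unroll}
\Theta_t=\Theta_{-1}+B_t(\Theta_0-\Theta_{-1})-\sum_{0\le t'<t}(B_t-B_{t'})\,\gamma_{t'}\nabla\Risk(\Theta_{t'}).
\end{equation}
\end{lemma}
\begin{proof}
The quotients $D_t=(\Theta_{t+1}-\Theta_t)/(B_{t+1}-B_t)$ satisfy $D_t=D_{t-1}-\gamma_t\nabla\Risk(\Theta_t)$ and $D_{-1}=\Theta_0-\Theta_{-1}$. Sum twice.
\end{proof}

In particular, inserting a point with weight $\gamma=0$ does not change the other iterates.

\subsection{Averages of ridge functions}
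Call a real, continuous, integrable function $\chi$ on $\R$ a \emph{profile} if $\hat\chi\in L^1$ and
\[
\nu_\chi(d\zeta)=\pi^{d-1}\zeta^{-d}\re\hat\chi(\zeta)\,d\zeta
\]
is a finite signed measure on $(0,\infty)$. Write $\bar\nu_\chi$ for its total mass, and put $K_\chi(x)=h^{-d}\,\E\,\chi(w\cdot x/h)$. We use the correlation $(\psi\star g)(y)=\int\psi(z)g(z+y)\,dz$.

\begin{lemma}\label{ridge}
Let $\chi$ be a profile and let $g\in L^1\cap L^2(\R^d)$. Then $K_\chi*g=\int\Pi_{\zeta/h}g\;\nu_\chi(d\zeta)$. Moreover,
\begin{equation}\label{bias}
\|K_\chi*g-\bar\nu_\chi g\|_2\le h^s[g]_s\int\zeta^{-s}|\nu_\chi|(d\zeta),\qquad\|K_\chi\|_2\le C_\chi h^{-d/2}.
\end{equation}
If $\chi=\psi\star\psi$ with $\psi$ bounded and integrable, then $\nu_\chi\ge0$ and
\begin{equation}\label{bessel}
\E\Big(\int g(x)\,\psi(\xi\cdot\tilde x/h)\,dx\Big)^2\le\frac{h^{d+1}\,\bar\nu_\chi}{2d+2}\,\|g\|_2^2 .
\end{equation}
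\end{lemma}
\begin{proof}
Let $D_\lambda$ be the convolution kernel of $\Pi_\lambda$. Since $w$ is uniform on $[-1,1]^d$,
\[
\E\,e^{i\zeta w\cdot x/h}=(\pi h/|\zeta|)^d\,D_{|\zeta|/h}(x).
\]
Fourier inversion of $\chi$ gives $K_\chi=\int D_{\zeta/h}\,\nu_\chi(d\zeta)$, and Fubini's theorem gives the formula for $K_\chi*g$. Both bounds in~\eqref{bias} follow from Minkowski's inequality. For the second we use $\|D_\lambda\|_2=(\lambda/\pi)^{d/2}$ and $\int\zeta^{d/2}|\nu_\chi|(d\zeta)<\infty$.

If $\chi=\psi\star\psi$, then $\hat\chi=|\hat\psi|^2$ and
\begin{equation}\label{auto}
\E_w\int_\R\psi\Big(\frac{w\cdot x+u}h\Big)\psi\Big(\frac{w\cdot x'+u}h\Big)du=h^{d+1}K_\chi(x-x').
\end{equation}
Enlarging the range of $u$ to $\R$ bounds the left side of~\eqref{bessel} by $\frac{h^{d+1}}{2d+2}\langle g,K_\chi*g\rangle$, which proves~\eqref{bessel}.
\end{proof}

\subsection{A dual activation made of dilates}
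Let $\sigma_\infty(z)=p_kz^k+\mu(\R)z_+^k/k!$, where $p_k$ is the coefficient of $z^k$ in $P_\sigma$. For $L\ge1$, $|z|\le2d+1$ and $|e|\le|b_0|+1$, formula~\eqref{rep} gives
\begin{equation}\label{limit}
|L^{-k}\sigma(Lz+e)-\sigma_\infty(z)|\le C\big(L^{-1}+\exp(-cL|z|)\big).
\end{equation}
For $k\ge1$ this is the mean value theorem applied to $(z+(e-\tau)/L)_+^k$. For $k=0$, only the points with $|\tau-e|\ge L|z|$ contribute to the difference.

Define a set of exponents, a polynomial and a function by
\begin{gather*}
\mathcal L=\{0,1,\dots,q-1\}\cup\{l\text{ even}:q\le l\le q+s\},\qquad J=|\mathcal L|\le q+1+\lfloor s/2\rfloor,\\
\Omega(z)=\prod_{l\in\mathcal L}(z-2^{-l})=\sum_{j=0}^J\omega_jz^j,\qquad
\psi(z)=\sum_{j=0}^J\omega_j2^{-jk}\sigma(b_0+2^jz).
\end{gather*}
The next lemma is proved in Appendix~\ref{appdual}.

\begin{lemma}\label{dual}
We have $|\psi(z)|\le Ce^{-c|z|}$. Both $\psi\star\psi$ and $\chi=\psi\star\sigma_\infty$ are profiles. Moreover, $\int\zeta^{-s}|\nu_\chi|(d\zeta)<\infty$ and $\bar\nu_\chi\ne0$.
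\end{lemma}

Put $Z=\bar\nu_\chi/(2d+2)$. The function that the heavy-ball iteration will compute, up to a small error, is
\begin{equation}\label{F}
F(x)=\frac1{Zh^p}\cdot\frac1m\sum_{i=1}^mA_i\,\sigma_\infty(\xi_i\cdot\tilde x),\qquad A_i=\int y\,\psi(\xi_i\cdot\tilde x'/h)\,\mathbb P(dx',dy).
\end{equation}
Its error is estimated in Appendix~\ref{appest}.

\begin{lemma}\label{estimator}
If $h\le1$ and $m\ge h^{-q}$, then
\[
\E\|F-\phi\|^2_{L^2(Q)}\le C\Big((1+[\phi]_s^2)h^{2s}+\frac1{mh^q}+\frac1{nh^d}\Big).
\]
\end{lemma}

\subsection{Well-conditioned combinations of ReLU neurons}\label{frames}
In this subsection $\sigma$ is the ReLU. Let $J_0=\lceil(d+r+4)/2\rceil$, let $\vartheta_l=\pi l/J_0$ for $l\in\mathbb Z/2J_0\mathbb Z$, and put
\[
\psi_0(z)=\sum_l(-1)^l\sigma(z+\cos\vartheta_l).
\]
Discrete Fourier orthogonality gives $\sum_l(-1)^l\cos^j\vartheta_l=0$ for $0\le j<J_0$. Hence $\psi_0$ is supported in $[-1,1]$ and $|\hat\psi_0(\zeta)|\le C\min(|\zeta|^{J_0-2},\zeta^{-2})$. It is not zero, because $\psi_0''$ has an atom at $-1$. Therefore $\chi_0=\psi_0\star\psi_0$ is a profile with $\bar\nu_{\chi_0}>0$ and $\int\zeta^{-r}\nu_{\chi_0}(d\zeta)<\infty$. Define $S:\R^M\to L^2(Q)$ by
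\[
S\bc\,(x)=\frac1{\sqrt{Z_0M}}\sum_{i=1}^M\bc_i\,\psi_0(\xi_i\cdot\tilde x/h),\qquad Z_0=\frac{h^{d+1}\,\bar\nu_{\chi_0}}{2d+2}.
\]
The following lemma, proved in Appendix~\ref{appframe}, says that $S$ has bounded norm and represents smooth functions with bounded coefficients.

\begin{lemma}\label{frame}
Let $h\le1$. Then $\Pr(\|S\|^2>2)\le Ch^{-d-1}\exp(-cMh^{d+1})$. If $\|\phi\|_{C^r}\le1$, there is a random vector $\bc^*$ with
\[
\E|\bc^*|^2\le2,\qquad\E\|S\bc^*-\phi\|^2_{L^2(Q)}\le C\Big(h^{2r}+\frac1{Mh^{d+1}}\Big).
\]
\end{lemma}

\section{Proofs of the Main Theorems}
We prove Theorems~\ref{main}, \ref{convex} and~\ref{dissipative} here. Theorem~\ref{linear} does not use the lemmas above and is proved in Appendix~\ref{applinear}.

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Put $T=J+2\le d+2k+4+\lfloor s/2\rfloor$, and let
\[
L=h^{-5p-2s},\qquad\delta=\frac1{Zh^pL^{k+1}} .
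\]
Then $L|\delta|\le Ch^{-p}$ and $|\delta|\le Ch^{4p+2s}$. Use the schedule of Lemma~\ref{line} with
\[
\gamma_0=0,\qquad B_{j+1}=\frac{2^j}h,\quad\gamma_{j+1}=\delta\,\omega_j2^{-jk}\quad(0\le j\le J),\qquad B_T=L .
\]
For small $h$ the sequence $B_t$ is strictly increasing. Write $\Theta_t=(a_{i,t},v_{i,t})_i$, and let $\Delta_{i,t}=v_{i,t}-(0,b_0)-B_t\xi_i$ be the deviation of a hidden weight from its line.

We first show by induction that $\sup_Q|f_{\Theta_t}|\le1$ and $|\Delta_{i,t}|\le1$ for all $t<T$. This is clear for $t=0$. Suppose it holds before time $t$. At those times all pre-activations are $O(1/h)$, so~\eqref{grad} gives $|\nabla_{a_i}\Risk|\le Ch^{-k}$. By~\eqref{unroll}, $|a_{i,t'}|\le Ch^{-k-1}|\delta|$ for $t'\le t$. Using~\eqref{grad} and~\eqref{unroll} again,
\begin{equation}\label{small}
|\nabla_{v_i}\Risk(\Theta_{t'})|\le Ch^{-2k-1}|\delta|\quad(t'<t),\qquad|\Delta_{i,t}|\le Ch^{-2k-2}\delta^2 .
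\end{equation}
So $|\Delta_{i,t}|\le1$ for small $h$, and then $\sup_Q|f_{\Theta_t}|\le Ch^{-2k-1}|\delta|\le1$. This closes the induction. It also shows that the first bound in~\eqref{small} holds for all $t'<T$.

Insert the bounds on $f_{\Theta_t}$ and $\Delta_{i,t}$ into~\eqref{grad}. Since $3k+2\le3p$, we get
\begin{equation}\label{probe}
\nabla_{a_i}\Risk(\Theta_t)=-\int y\,\sigma(b_0+B_t\,\xi_i\cdot\tilde x)\,d\mathbb P+O(h^{p+2s}),\qquad t<T .
\end{equation}
Now apply~\eqref{unroll} at time $T$. The coefficients are $L\gamma_t(1+O(1/(hL)))$, and $h^{-k-1}/L\le h^{p+2s}$. The definition of $\psi$, together with~\eqref{small} and~\eqref{probe}, gives
\[
a_{i,T}=L\delta\big(A_i+O(h^{p+2s})\big),\qquad|\Delta_{i,T}|\le CL\delta^2h^{-2k-1}\le Ch^p .
\]
Thus for small $h$,
\[
f_{\Theta_T}(x)=\frac1{Zh^p}\cdot\frac1m\sum_{i=1}^m\big(A_i+O(h^{p+2s})\big)\,L^{-k}\sigma\big(L\,\xi_i\cdot\tilde x+e_i(x)\big),\qquad|e_i(x)|\le|b_0|+1 .
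\]
Since $|A_i|\le C$, estimate~\eqref{limit} yields
\[
|f_{\Theta_T}(x)-F(x)|\le Ch^{2s}+\frac{Ch^{-p}}m\sum_{i=1}^m\big(L^{-1}+\exp(-cL|\xi_i\cdot\tilde x|)\big).
\]
The variable $\xi_i\cdot\tilde x$ has density at most $1$. Hence the mean square of the right side is at most $C(h^{4s}+h^{-2p}/L)\le Ch^{2s}$. Lemma~\ref{estimator} completes the proof.
\end{proof}

For Remark~\ref{variants}, insert points with weight zero. A point just to the right or the left of $B_t$, according to the sign of $\gamma_t$, makes $\eta_t\ge0$. Inserting all powers of $2$ up to $L$ gives $B_t=2^t$, so that $\beta_0=1$, $\beta_t=2$ afterwards, and $|\eta_t|\le C|\delta|/h\le1$. An error of size $|\delta|$ in each gradient entry is absorbed in~\eqref{small} and~\eqref{probe}.

\subsection{Proof of Theorem~\ref{convex}}\label{proofconvex}
\begin{proof}
\emph{Step 1: a well-conditioned convex problem.}
In Lemma~\ref{frame}, take $h=c\epsilon^{1/(2r)}\le1/4$ and $M=\lceil Ch^{-d-1}/\epsilon\rceil$, with $c$ small and then $C$ large. By Markov's inequality, each of the bounds
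\[
\|S\|^2\le2,\qquad|\bc^*|^2\le60,\qquad\|S\bc^*-\phi\|^2_{L^2(Q)}\le\epsilon
\]
fails with probability at most $1/30$. Assume that all three hold, and let $\ell$ be admissible for $\phi$. The function $G(\bc)=\int_Q\ell(x,S\bc(x))\,dx$ is convex and nonnegative, and its gradient is $2$-Lipschitz. Since $\ell(x,z)\le\frac12(z-\phi(x))^2$, we have $G(0)\le\frac12$ and $G(\bc^*)\le\frac\epsilon2$.

Run $N$ steps of Nesterov's method on $G$ from $0$. Its query points $\bc^0,\dots,\bc^{N-1}$ and its output $\bc^N$ have the form
\[
\bc^t=-\sum_{t'<t}\kappa_{t,t'}\nabla G(\bc^{t'}),
\]
where the numbers $\kappa_{t,t'}$ do not depend on $G$. The estimate-sequence inequality~\cite[Section 2.2.1]{Nes} states that $G(\bc^N)\le(1-\lambda_N)G(\bc)+\lambda_N(G(0)+|\bc|^2)$ for every $\bc$, where $0\le\lambda_N\le4/(N+2)^2$. With $N=\lceil23/\sqrt\epsilon\rceil$ we obtain
\[
G(\bc^N)\le\frac\epsilon2+\frac{242}{N^2}\le0.96\,\epsilon .
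\]

\emph{Step 2: computing $\nabla G$ from gradients of the network.}
Take $m=2J_0M$ neurons, indexed by $(i,l)$. In the three starting configurations, neuron $(i,l)$ has output weight $0$ and hidden weight
\[
\xi_i,\qquad(0,h\cos\vartheta_l),\qquad(0,-h\sin\vartheta_l),
\]
respectively. Let $H_j$ be their combination with coefficients $1,\cos\vartheta_j,\sin\vartheta_j$. Its hidden weights are $(w_i,u_i+h\cos\vartheta_{l+j})$. Let $\Theta(\bc,j)$ have these hidden weights and the output weights
\begin{equation}\label{outer}
a_{i,l}=\frac{m}{h\sqrt{Z_0M}}\,(-1)^{l+j}\,\bc_i .
\end{equation}
Changing $j$ only permutes the neurons, and $f_{\Theta(\bc,j)}=S\bc$ for every $j$. Put $\varrho(x)=\partial_z\ell(x,S\bc(x))$. Then
\begin{align*}
\sum_j(-1)^j\,\nabla_{a_{i,l}}\Risk_\ell(\Theta(\bc,j))&=\sum_j(-1)^j\int_Q\varrho(x)\,\sigma(\xi_i\cdot\tilde x+h\cos\vartheta_{l+j})\,dx\\
&=(-1)^l\,h\sqrt{Z_0M}\;\partial_iG(\bc).
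\end{align*}
Consequently the vector of output weights of $\Theta(\bc^t,j)$ equals
\begin{equation}\label{ideal}
-\frac{2J_0}{h^2Z_0}\sum_{t'<t}\kappa_{t,t'}\sum_{j'}(-1)^{j+j'}\,\nabla_a\Risk_\ell(\Theta(\bc^{t'},j')).
\end{equation}

\emph{Step 3: the method.}
For a large number $L$, define
\[
\Theta_{t,j}=LH_j-\frac{2J_0}{L^2h^2Z_0}\sum_{t'<t}\kappa_{t,t'}\sum_{j'}(-1)^{j+j'}\,\nabla\Risk_\ell(\Theta_{t',j'}),
\]
and output $\Theta_{N,0}$. This is an oblivious method with $2J_0N\le(d+r+5)N$ gradient evaluations.

As in lazy training~\cite{COB}, a large scale makes the hidden gradients negligible. Substitute $\bar a=La$ and $\bar v=v/L$, which leaves the output of the network unchanged. The recursion for $\bar a$ becomes~\eqref{ideal}, with the gradients evaluated at $(\bar a,\bar v)$. The weights $\bar v$ equal those of $H_j$ plus $L^{-4}$ times a fixed combination of hidden gradients.

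We have $|\partial_z\ell(x,z)|\le|z|+1$. So on sets that are bounded in the maximum norm, $\nabla_v\Risk_\ell$ is bounded, and $\nabla_a\Risk_\ell$ and $\Risk_\ell$ are bounded and Lipschitz, uniformly in $\ell$ and $\phi$. By induction on $t$, the rescaled iterate differs from $\Theta(\bc^t,j)$ by at most $C_\epsilon L^{-4}$ in the maximum norm. For $L$ large, depending only on $d,r,\epsilon$, we conclude that $\Risk_\ell(\Theta_{N,0})\le G(\bc^N)+0.04\,\epsilon\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{dissipative}}
\begin{proof}
(a) This follows the argument of~\cite{WE,NY}, with a different bound on the speed. We use two facts about the Barron norm $\|\cdot\|_B$. By~\cite[Lemma 5.3]{NY}, $\|f_\Theta\|_B\le(\frac{\sqrt d}2+1)\|\Theta\|^2+\frac12$. By~\cite[Theorem 4.1]{NY}, there is $\phi$ with $\|\phi\|_{C^r}\le1$ such that
\[
\limsup_{\kappa\to\infty}\Big[\kappa^{\alpha}\inf_{\|f\|_B\le\kappa}\|f-\phi\|_{L^2(Q)}\Big]=\infty\qquad\text{for all }\alpha>\frac{2r}{d-2r}.
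\]
An $E$-dissipative path has $\|\Theta_t\|\le E+\sqrt{2E}\,t$. Hence $\|f_{\Theta_t}\|_B\le C_Et^2$ for $t\ge1$. Take $\kappa=C_Et^2$ and $\alpha=\gamma/4$, and square.

(b) Let $h=t^{-4/(d+3+2r)}$ and $M=\lceil h^{-d-1-2r}\rceil$. Start at the configuration $H_0$ of Section~\ref{proofconvex}, with velocity $H_0$. While the output weights are zero, no force acts on the hidden layer, which therefore reaches $(1+t/2)H_0$. After it is stopped, the risk is a convex quadratic function $R(a)$ of the output weights. By~\eqref{outer}, the function $S\bc^*$ is represented by a vector $a^*$ with $\|a^*\|^2\le Ct^{-2}h^{-d-3}|\bc^*|^2$.

Let $a(\tau)$ solve $\ddot a+\frac3\tau\dot a+\nabla R(a)=0$ with $a(0)=\dot a(0)=0$. The energy does not increase in either phase. The Lyapunov function of~\cite{SBC},
\[
\tau^2\big(R(a)-R(a^*)\big)+2\big\|a+\tfrac\tau2\dot a-a^*\big\|^2,
\]
has derivative $2\tau\big(R(a)-R(a^*)-\langle\nabla R(a),a-a^*\rangle\big)\le0$. Thus $R(a(t/2))\le R(a^*)+8\|a^*\|^2/t^2$. By Lemma~\ref{frame}, the expectation of the right side is at most $C(h^{2r}+h^{-d-3}t^{-4})\le Ct^{-8r/(d+3+2r)}$.
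\end{proof}

\section{Conclusion}
Whether acceleration removes the curse of dimensionality depends on whether it may add energy. With friction, momentum can at best reach the decay exponent $8r/d$, to leading order. Without that constraint, the heavy-ball iteration reaches any accuracy in $d+6$ steps, and a multistep method attains the rate $O((d+r)^2/T^2)$ for general convex losses. The second guarantee is impossible on the linearized network. Several questions remain.

\textbf{Optimal number of steps:} Our construction uses a finite difference of order about $d$. We have not proved that order $d$ steps are necessary for all schedules.

\textbf{Stochastic gradients:} The cancellations require the same batch throughout a sweep and gradient errors that are exponentially small in $d$. It would be useful to know how the number of steps grows with the noise level.

\textbf{Self-correcting schedules:} The schedule of Theorem~\ref{main} is designed for one accuracy and one input density. We do not know whether a single heavy-ball schedule can converge at a dimension-free rate for all bounded densities.

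\appendix

\section{Proof of Lemma~\ref{dual}}\label{appdual}
\begin{proof}
By construction,
\begin{equation}\label{moments}
\sum_j\omega_j2^{-jl}=\Omega(2^{-l})=0\qquad\text{for }l\in\mathcal L .
\end{equation}
Define
\[
\Psi(z)=\frac1{(2k+1)!}\int\sum_j\omega_j\big(z+2^{-j}(b_0-\tau)\big)_+^{2k+1}\,\mu(d\tau).
\]
The inner sum vanishes for $z<-|b_0-\tau|$. It also vanishes for $z>|b_0-\tau|$, by~\eqref{moments} and $2k+1<q$. Since $\mu$ has an exponential moment, $\Psi$ and its first $k+1$ derivatives are $O(e^{-c|z|})$.

The expression $2^{-jk}P_\sigma(b_0+2^jz)$ is a polynomial of degree at most $k$ in $2^{-j}$, so it does not contribute to $\psi$. Hence~\eqref{rep} gives $\psi=\Psi^{(k+1)}$, which proves the decay of $\psi$. Since $\sigma_\infty^{(k+1)}$ is a point mass of weight $\mu(\R)$ at the origin, integration by parts gives
\[
\chi(y)=(-1)^{k+1}\mu(\R)\,\Psi(-y).
\]

Put $U(y)=\sum_j\omega_j\exp(i2^{-j}y)$ and $W(\zeta)=\int U(\zeta(b_0-\tau))\,\mu(d\tau)$. The function $W$ is the Fourier transform of the measure $\Psi^{(2k+2)}$. Therefore
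\[
|\hat\psi(\zeta)|=|\zeta|^{-k-1}|W(\zeta)|,\qquad\hat\chi(\zeta)=\mu(\R)\,\zeta^{-2k-2}\,\overline{W(\zeta)} .
\]
The Taylor coefficient of order $l$ of $U$ is $i^l\Omega(2^{-l})/l!$. Let $q'$ be the smallest even integer greater than $q+s$. By~\eqref{moments},
\[
|U(y)|\le C\min(1,|y|^q),\qquad|\re U(y)|\le C\min(1,|y|^{q'}),
\]
and $W$ satisfies the same bounds. Since $q\ge2k+2$, the functions $\hat\chi$, $|\hat\psi|^2$ and $|\zeta|^{-d}|\hat\psi|^2$ are integrable. Also
\[
\nu_\chi(d\zeta)=\pi^{d-1}\mu(\R)\,\zeta^{-q-1}\re W(\zeta)\,d\zeta,
\]
so $\int(1+\zeta^{-s})|\nu_\chi|(d\zeta)<\infty$.

It remains to show that $\bar\nu_\chi\neq0$. The function $I(z)=\int_0^\infty y^{-z-1}\re U(y)\,dy$ is analytic for $0<\re z<q'$. Fubini's theorem and a change of scale give
\[
\bar\nu_\chi=\pi^{d-1}\mu(\R)\,I(q)\int|b_0-\tau|^q\,\mu(d\tau).
\]
For $0<z<2$, using $\sum_j\omega_j=0$, we compute
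\[
I(z)=\Omega(2^{-z})\int_0^\infty\frac{\cos y-1}{y^{z+1}}\,dy=-\frac{\pi\,\Omega(2^{-z})}{2\,\Gamma(z+1)\sin(\pi z/2)} .
\]
The outer identity extends to the whole strip by analytic continuation. If $q$ is odd, then $q\notin\mathcal L$, and neither the numerator nor the denominator vanishes at $z=q$. If $q$ is even, both have a simple zero there. In either case $I(q)\neq0$, and the choice of $b_0$ gives $\bar\nu_\chi\ne0$.
\end{proof}

\section{Proof of Lemma~\ref{estimator}}\label{appest}
\begin{proof}
Consider the random element of $L^2(Q)$
\[
H(\xi;X,Y)(x)=\frac Y{Zh^p}\,\psi(\xi\cdot\tilde X/h)\,\sigma_\infty(\xi\cdot\tilde x).
\]
The function $F$ is its average over the $m$ neurons and over $\mathbb P$.

To integrate in $u$, substitute $z=(w\cdot X+u)/h$. Since $|w\cdot X|\le d$, the range of $z$ contains $[-1/h,1/h]$. The function $\sigma_\infty$ is positively homogeneous of degree $k$, and $\psi$ decays exponentially. Hence
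\begin{equation}\label{mean}
\E_\xi H(x)=\frac Y{\bar\nu_\chi}\,K_\chi(x-X)+O(e^{-c/h}),\qquad x,X\in Q .
\end{equation}
It follows from~\eqref{bias} and Lemma~\ref{dual} that $\|\E F-\phi\|_{L^2(Q)}\le C(1+[\phi]_s)h^s$.

The neurons and the samples are independent. Expanding the square gives, with all norms in $L^2(Q)$,
\[
\E\|F-\E F\|^2\le\frac1m\,\E\|\E_{X,Y}H\|^2+\frac1n\,\E\|\E_\xi H\|^2+\frac1{mn}\,\E\|H\|^2 .
\]
The factor $\sigma_\infty(\xi\cdot\tilde x)$ is bounded. By~\eqref{bessel}, the first expectation is at most $Ch^{d+1-2p}=Ch^{-q}$. By~\eqref{mean} and~\eqref{bias}, the second is at most $Ch^{-d}$. Since $\E\,\psi(\xi\cdot\tilde X/h)^2\le Ch$, the third is at most $Ch^{1-2p}=Ch^{-q-d}$. For $m\ge h^{-q}$, the third term is therefore at most $C/(nh^d)$.
\end{proof}

\section{Proof of Lemma~\ref{frame}}\label{appframe}
\begin{proof}
Write $\psi_{0,i}(x)=\psi_0(\xi_i\cdot\tilde x/h)$ and $\mathcal Kg=K_{\chi_0}*g/\bar\nu_{\chi_0}$. By Lemma~\ref{ridge}, $\mathcal K$ is an average of orthogonal projections, so $0\le\mathcal K\le I$. If $x\in Q$, the integrand in~\eqref{auto} with $\psi=\psi_0$ vanishes for $|u|>d+1$. Therefore
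\begin{equation}\label{exact}
\E\,\psi_{0,i}(x)\psi_{0,i}(x')=Z_0\,K_{\chi_0}(x-x')/\bar\nu_{\chi_0},\qquad x\in Q,\ x'\in\R^d .
\end{equation}

Put $\Delta=\|\psi_0\|_\infty^2/(Z_0M)$. The operator $V=SS^*$ is a sum of $M$ independent positive operators of rank at most one and norm at most $\Delta$. By~\eqref{exact}, $\|\E V\|\le1$. Also $\tr\E V\le M\Delta\le Ch^{-d-1}$. For sums of independent matrices between $0$ and $\Delta I$, \cite[Lemmas 3.4 and 5.8]{Tropp} give
\[
\E\tr\exp(V/\Delta)\le\tr\exp\big((e-1)\E V/\Delta\big).
\]
Subtract the dimension from both sides, and use $e^{\alpha x}-1\le x(e^\alpha-1)$ for $x\in[0,1]$. Markov's inequality then yields
\[
\Pr(\|V\|>2)\le\tr(\E V)\,\frac{e^{(e-1)/\Delta}-1}{e^{2/\Delta}-1}\le\tr(\E V)\,e^{-1/(4\Delta)} .
\]
Applying this to the compressions of $V$ to increasing finite-dimensional subspaces proves the first claim.

Next, extend $\phi$ to $\R^d$ with $C^r$ norm at most $C$. Multiply the extension by a fixed cutoff that equals $1$ on $Q$ and is supported in a sufficiently thin neighborhood of $Q$. This gives a compactly supported function $g$ with $g=\phi$ on $Q$, $\|g\|_2^2\le2$ and $[g]_r\le C$. Put
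\[
\bc^*_i=\frac1{\sqrt{Z_0M}}\int_{\R^d}g\,\psi_{0,i}\,dx .
\]
By~\eqref{bessel}, $\E|\bc^*|^2\le2$. By~\eqref{exact}, $\E S\bc^*=\mathcal Kg$ on $Q$, and by~\eqref{bias} this is within $Ch^r$ of $\phi$ in $L^2(Q)$. Finally, $S\bc^*$ is a sum of $M$ independent terms, so its variance is at most $\Delta\,\E|\bc^*|^2\le C/(Mh^{d+1})$.
\end{proof}

\section{Proof of Theorem~\ref{linear}}\label{applinear}
\begin{proof}
For $0<\rho\le1$, the loss $\ell(x,z)=\frac\rho2(z-\phi(x))^2$ is admissible for $\phi$. Let $K$ also denote the integral operator of the kernel. The outputs of an oblivious method satisfy $f_t=\sum_{t'<t}\eta_{t,t'}\,\rho K(\phi-f_{t'})$. Hence $\phi-f_T=P(\rho K)\phi$ for a fixed polynomial $P$ of degree at most $T$ with $P(0)=1$. Say that $\phi$ is \emph{learned} if
\[
\rho\,\|P(\rho K)\phi\|^2\le2\epsilon\qquad\text{for all }0<\rho\le1,
\]
where all norms are in $L^2(Q)$.

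Divide $Q$ into $N^d$ equal cubes and place a translate $\phi_j$ of one rescaled smooth bump in each. The amplitude can be chosen so that all the sums $\phi_\pm=\sum_j\pm\phi_j$ satisfy $\|\phi_\pm\|_{C^r}\le1$ and $\|\phi_\pm\|^2=c_0N^{-2r}$. Let $N$ be the largest integer with $c_0N^{-2r}\ge8\epsilon$. For small $\epsilon$ we have $N\ge c\epsilon^{-1/(2r)}$.

Each target fails to be learned with probability at most $0.1$. So more than half of the $\phi_\pm$ fail with probability at most $0.2$. We can therefore fix features for which the hypothesis on $K$ holds, the constant $1$ is learned, and at least half of the $\phi_\pm$ are learned. In particular $K\neq0$ and $T\ge1$.

Let $\lambda_1\ge\iint K$ be the largest eigenvalue of $K$. Since the kernel is nonnegative, $\lambda_1$ has a unit eigenfunction $e_1\ge0$. From $\lambda_1e_1(x)^2\le K(x,x)\le\Gamma\lambda_1$ we get $\Gamma\ge1$ and $\int e_1\ge\Gamma^{-1/2}$. Because $1$ is learned, $\rho P(\rho\lambda_1)^2\le\Gamma$ for $0\le\rho\le1$. Thus
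\[
g(\vartheta)=\sin\vartheta\,\big(P(\lambda_1\sin^2\vartheta)-1\big)
\]
is a trigonometric polynomial of degree at most $2T+1$ that is bounded by $2\sqrt\Gamma$ and vanishes to third order at $0$. Bernstein's inequality gives $|g'''|\le2\sqrt\Gamma(2T+1)^3$. By Taylor's theorem on $[0,\pi/2]$,
\[
|1-P(\lambda)|\le C\sqrt\Gamma\,T^3\lambda/\lambda_1\qquad\text{for }0\le\lambda\le\lambda_1 .
\]

If $\phi_\pm$ is learned, then $\|P(K)\phi_\pm\|\le\frac12\|\phi_\pm\|$, and so
\[
\tfrac12\|\phi_\pm\|^2\le\langle\phi_\pm,(I-P(K))\phi_\pm\rangle\le C\sqrt\Gamma\,T^3\,\langle\phi_\pm,K\phi_\pm\rangle/\lambda_1 .
\]
The $\phi_j$ are orthogonal and have equal norms. Hence the average of $\langle\phi_\pm,K\phi_\pm\rangle$ over all signs is
\[
\sum_j\langle\phi_j,K\phi_j\rangle\le N^{-d}\|\phi_\pm\|^2\tr K\le N^{-d}\|\phi_\pm\|^2\,\Gamma\lambda_1 .
\]
At least half of the $\phi_\pm$ are learned, so $\frac14\le C\Gamma^{3/2}T^3N^{-d}$. This gives $T\ge c\,\Gamma^{-1/2}\epsilon^{-d/(6r)}$.
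\end{proof}

\end{document}
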